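# Attribute-efficient LMS algorithms that reach the Lasso threshold in one pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The *least-mean-squares* (LMS) algorithm learns a $d$-dimensional linear model from a stream, using $O(d)$ memory and $O(d)$ operations per sample. For an arbitrary $k$-sparse target, the best known guarantees at this cost spend order $k\log d$ samples every time the error is halved. The batch Lasso pays for the dimension only once. We show that an LMS-type algorithm with coordinate-wise step sizes can do the same. For isotropic Gaussian covariates, noise level $\sigma$ and a target of norm at most $R$, it reaches error $\varepsilon$ with

$$(1+o(1))\big[\,2k\log(d/k)\,(1+\sigma^2/\varepsilon^2)+2k\log(R/\varepsilon)\,\big]$$

samples as $k$ and $d/k$ grow. The first term is the worst-case requirement of the optimally tuned Lasso, including its constant. The second is the noiseless requirement of normalized LMS when the support is known. We also obtain an additive bound, down to the noise floor, for bounded or sub-Gaussian covariates with unknown covariance. This second algorithm extends to arbitrary priors and reads two bits of each label, and we give a matching lower bound for algorithms of that kind.

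## 1 Introduction

Learning problems with many irrelevant features often arrive as a stream that is too large to store. The basic model is a sequence of i.i.d. pairs

$$y_t=\langle x_t,\theta^*\rangle+\xi_t, \tag{1}$$

where $\theta^*\in\mathbb R^d$ has at most $k\ll d$ nonzero entries, $\|\theta^*\|_2\le R$, and the noise has scale $\sigma$. The cheapest estimators keep a few vectors in memory and update them once per sample, as in

$$w_{t+1}=w_t+G_t\,x_t\,\big(y_t-\langle x_t,w_t\rangle\big). \tag{2}$$

A scalar gain $G_t$ gives the LMS algorithm, whose sample complexity is linear in $d$. A diagonal gain that adapts to the data can concentrate the update on the relevant features [8, 22, 30]. An algorithm is called *attribute-efficient* when its sample complexity grows only logarithmically with $d$.

The natural benchmark is the Lasso, which stores all of the data. For Gaussian covariates and small $k/d$, it has a phase transition at about

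$$M:=2k\log(d/k)$$

samples [7]. Above the transition, its worst-case squared error under optimal tuning is about $\sigma^2M/(n-M)$ [6]. It therefore reaches error $\varepsilon$ with about $M(1+\sigma^2/\varepsilon^2)$ samples.

The best guarantees we know for one-pass algorithms with $O(d)$ memory come from multistage mirror descent [17, 20]. For well-conditioned covariates, they require

$$O\Big(k\log d\cdot\log\frac R\varepsilon+\frac{\sigma^2k\log d}{\varepsilon^2}\Big) \tag{3}$$

samples. The first term is a *product*, because each stage searches all $d$ coordinates again. If the nonzero coefficients have comparable sizes, one can avoid this by first identifying the support and then running LMS on it. A general sparse vector has coefficients at many scales, however, and the small ones become visible only after the large ones have been fitted.

In this paper, we answer three questions that, to our knowledge, were open:

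- Can a one-pass algorithm with linear memory replace the product in (3) by a sum, for every sparse target?
- Can it attain the constant in the Lasso phase transition, and the Lasso's error above the transition?
- Does the improvement survive correlated or discrete covariates?

**Contributions:** We study algorithms that accumulate evidence about each coordinate over the whole stream, weighting each sample according to the size of the current error.

**(1)** For isotropic Gaussian covariates, we prove a non-asymptotic bound whose leading terms are $M(1+\sigma^2/\varepsilon^2)+2k\log(R/\varepsilon)$. The algorithm does not need to know $\sigma$, $\varepsilon$ or the length of the stream (Theorem 1).

**(2)** When $k\log(R/\varepsilon)=o(n)$, we deduce that one pass matches the phase transition and the noise sensitivity of the tuned Lasso. For $n\gg M$, this gives the sharp minimax constant (Corollary 1).

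**(3)** For bounded or sub-Gaussian covariates with unknown covariance, we replace the product in (3) by a sum. This follows from a bound that holds for any prior on the target (Theorem 2). The sum is optimal among algorithms that read a bounded number of bits from each label (Proposition 1).

### 1.1 Related work

**Streaming sparse regression:** Logarithmic dependence on the number of features goes back to Winnow and exponentiated gradient [22, 24]. One-pass algorithms with squared error of order $k\log d/n$, in some cases up to further logarithms, appear in [1, 11, 28]. The closest results to ours are those of Juditsky, Kulunchakov and Tsyntseus [20] and Ilandarideva et al. [17], who obtain (3) by using the fact that the gradient noise shrinks with the error. The stages of decreasing radius in Section 4 come from this line of work. Our stages have data-dependent lengths, and we retain the accumulated gradients between them. The cited methods also handle convex losses that we do not consider.

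**Coordinate-wise step sizes:** Proportionate LMS [8], incremental delta-bar-delta [30] and online linearized Bregman iteration [16] all adapt the response of each coordinate to its apparent relevance. Limitations of proportionate rules are discussed in [23]. Our theorems concern new rules of this type. Their nearest relatives are the Bayesian online recursions of Rossi, Kabashima and Inoue [26] and Manoel et al. [25], which also maintain linear and quadratic statistics and apply a denoiser. Those works predict learning curves by methods from statistical physics, with $k$ proportional to $d$ and a target drawn from a known prior. Our bounds hold in finite dimensions for every sparse target.

**Gaussian channels and exponential weights:** Several estimators behave coordinate-wise like a denoiser applied to the signal plus Gaussian noise, with variance proportional to $\sigma^2$ plus the squared estimation error. This description is known for message passing and the Lasso [6], and Kaushik, Romberg and Muthukumar [21] prove it asymptotically for reweighted least squares on fresh batches. Our proof of Theorem 1 establishes a finite-sample version for gradient steps. Weighted combinations of successive residual correlations are used in sparse superposition decoding [19]. Our accounting of samples parallels the identity between information and integrated estimation error [14].

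Section 4 applies exponential weights to quadratic surrogate losses, as in [15]. The resulting measures have the form used in stochastic localization [9]. Exponential weights with sparse priors on the exact squared loss are studied in [5, 13], but their posteriors couple the coordinates and have no known $O(d)$ update.

## 2 Background and formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(c,r)$ for the closed Euclidean ball, and $\mathrm{KL}$ for relative entropy. Logarithms are natural unless a base is shown. The letter $C$ denotes a universal constant that may change between occurrences. We set $(s)_+=\max(s,0)$ and $\operatorname{sign}(0)=1$. Memory is counted in real numbers, and elementary functions have unit cost.

**Formulation:** Both of our algorithms maintain a vector $h\in\mathbb R^d$ and a scalar *precision* $\Lambda$, initially zero. Their updates have the form

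$$h\leftarrow h+\lambda c+u,\qquad \Lambda\leftarrow\Lambda+\lambda,\qquad w=\mathsf D(h,\Lambda). \tag{4}$$

Here $u$ is an LMS direction computed from new data, $c$ is an earlier estimate, and $\mathsf D$ is a denoiser. If $\mathsf D$ acts coordinate-wise and is nondecreasing, adding $u$ to $h$ changes $w_i$ by a nonnegative multiple of $u_i$. These multiples play the role of the diagonal gain in (2). Table 1 compares the resulting guarantee with earlier ones.

**Table 1:** Samples needed for error $\varepsilon$ with isotropic Gaussian covariates. The symbol $\approx$ refers to large $k$ and $d/k$.

| Algorithm | Memory | Samples |
|---|---|---|
| LMS with a tuned scalar gain | $O(d)$ | $O\big(d\,[\log(R/\varepsilon)+\sigma^2/\varepsilon^2]\big)$ |
| Multistage mirror descent [17, 20] | $O(d)$ | $O\big(k\log d\,[\log(R/\varepsilon)+\sigma^2/\varepsilon^2]\big)$ |
| Tuned batch Lasso [6, 7] | $O(nd)$ | $\approx M(1+\sigma^2/\varepsilon^2)$ |
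| Theorem 1 | $O(d)$ | $\approx M(1+\sigma^2/\varepsilon^2)+2k\log(R/\varepsilon)$ |

An informal calculation explains the last row. Think of $h/\Lambda$ as an observation of $\theta^*$ with noise variance $1/\Lambda$ in each coordinate. A fresh sample adds about $1/(\sigma^2+\|w-\theta^*\|^2)$ to the precision. The number of samples is therefore approximately

$$\int\big(\sigma^2+\|w-\theta^*\|^2\big)\,d\Lambda .$$

A nonzero coordinate contributes $(\theta_i^*)^2$ to the integrand until it is detected, which happens near $\Lambda=2\log(d/k)/(\theta_i^*)^2$. Detecting it thus costs $2\log(d/k)$ samples *regardless of its size*. Afterwards it contributes about $1/\Lambda$, whose integral has no factor of $\log(d/k)$. The next section makes this calculation rigorous.

## 3 A sharp guarantee for Gaussian covariates

We first work in the setting where the constants for the Lasso are known.

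**Assumption 1.** *The covariates are $N(0,I_d)$ and the noise is $N(0,\sigma^2)$, independent of the covariates, with $\sigma\ge0$. The target has at most $k$ nonzero entries, where $1\le k<d$, and $\|\theta^*\|\le R$.*

Fix a tuning parameter $\eta\in(0,1]$. Let $\ell=\log(d/k)$ and $\tau=(1+\eta)\sqrt{2\ell}$. We use the firm shrinkage function [12]

$$\varphi(s)=\operatorname{sign}(s)\min\Big\{|s|,\ \frac{1+\eta}{\eta}\,(|s|-\tau)_+\Big\},$$

applied entry-wise. The precisions follow the deterministic schedule

$$\Lambda_0=0,\qquad \Lambda_j=(1+\eta)^{j-1}\frac{k}{R^2},\qquad \lambda_j=\Lambda_j-\Lambda_{j-1}\qquad(j\ge1).$$

**Algorithm 1.** Set $h_0=w_0=0$. In round $j\ge1$, read fresh samples, indexed by $s=1,2,\dots$, and compute the residuals $e_s=y_s-\langle x_s,w_{j-1}\rangle$. Stop after $N_j$ samples and update as follows:

$$
\begin{aligned}
N_j&=\min\Big\{N\ge2:\ N^2\ge\lambda_j\sum_{s\le N}e_s^2\Big\},\\
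h_j&=h_{j-1}+\lambda_j\Big(w_{j-1}+\frac1{N_j}\sum_{s\le N_j}e_sx_s\Big),\\
w_j&=\Lambda_j^{-1/2}\,\varphi\big(\Lambda_j^{-1/2}h_j\big).
\end{aligned}\tag{5}
$$

Both sums are accumulated as the samples arrive, so the memory and the work per sample are $O(d)$. The stopping rule is of the type introduced for fixed-width confidence intervals [4]. Let $n_j=N_1+\dots+N_j$ be the number of samples read in the first $j$ rounds. The following theorem is proved in Appendix A.

**Theorem 1.** *For every $\eta\in(0,1]$ there is a number $\ell_0(\eta)$ with the following property. Suppose Assumption 1 holds and $\log(d/k)\ge\ell_0(\eta)$. For $\varepsilon\in(0,R]$, let $J$ be the first index with $\Lambda_J\ge(1+\eta)^8M/\varepsilon^2$. Then $\mathbb E\|w_J-\theta^*\|^2\le\varepsilon^2$ and*

$$\mathbb E\,n_J\le(1+\eta)^{10}\Big[M\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+2k\log\frac R\varepsilon\Big]+\frac{C}{\eta^4}\log\frac R\varepsilon .$$

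The theorem places no lower bound on the nonzero coefficients. The final term depends on neither $k$ nor $d$. Letting $\eta\to0$ slowly as $k$ and $d/k$ grow gives the formula in the abstract.

The term $2k\log(R/\varepsilon)$ has a direct interpretation. Suppose that $\sigma=0$ and an oracle reveals the support. Each step of normalized LMS then removes the component of the error along a uniformly random direction in $\mathbb R^k$. After $n$ steps the mean squared error is $(1-1/k)^n\|\theta^*\|^2$, so error $\varepsilon$ takes about $2k\log(R/\varepsilon)$ steps. For Algorithm 1, the additional cost of not knowing the support is about $M$ samples in total.

The main issue in the proof is that the noise in each round depends on all earlier estimates. The stopping rule handles this dependence. Given the residuals, the noise in $h_j-h_{j-1}$ is Gaussian with covariance at most $\lambda_jI$, apart from a term parallel to the current error. The expected squared norm of that term is $O(\lambda_j)$, independently of the dimension.

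### 3.1 Application to a fixed sample budget

Theorem 1 concerns a random number of samples. To compare with the Lasso, we stop the stream after exactly $n$ samples. Let $\widehat w_n$ be the estimate from the last completed round.

**Corollary 1.** *Fix $\zeta>0$ and $\eta\in(0,1]$ with $(1+\eta)^{10}\le1+\zeta/2$. Consider a sequence of problems satisfying Assumption 1, with $\varepsilon\le R$ and*

$$\frac kd\to0,\qquad n\ge(1+\zeta)M\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big),\qquad k\log\frac R\varepsilon=o(n).$$

*Then $\mathbb P(\|\widehat w_n-\theta^*\|\le\varepsilon)\to1$.*

When $\sigma=0$, the error is $o(R)$ as soon as $n\ge(1+\zeta)\,2k\log(d/k)$. This is the Donoho–Tanner threshold for basis pursuit [7], although basis pursuit recovers the target exactly. When $\sigma>0$ and $n>(1+\zeta)M$, solving for $\varepsilon$ gives

$$\varepsilon^2=\sigma^2\,\frac{(1+\zeta)M}{n-(1+\zeta)M}.$$

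As $\zeta\to0$, this is the noise-sensitivity formula for the tuned Lasso [6] in the limit $k/d\to0$. For $n\gg M$ it becomes $2\sigma^2k\log(d/k)/n$. That is the asymptotic minimax squared error over $k$-sparse vectors, among all estimators, when $k\log d=o(n)$ [29].

## 4 General covariates and structured priors

Algorithm 1 uses isotropy to make $w+ex$ an unbiased estimate of $\theta^*$. With an unknown covariance, errors in one coordinate bias the others, and the Gaussian-channel description fails. We now obtain an additive bound by a different argument.

Let $\pi$ be a probability measure on $\mathbb R^d$, chosen by the learner. The target remains deterministic. For $\Lambda>0$, define

$$\mathsf D_\pi(h,\Lambda)=\frac{\int\theta\,\exp(\langle h,\theta\rangle-\Lambda\|\theta\|^2/2)\,d\pi(\theta)}{\int\exp(\langle h,\theta\rangle-\Lambda\|\theta\|^2/2)\,d\pi(\theta)} .$$

This is the posterior mean of $\theta\sim\pi$ when $h/\Lambda$ is observed through Gaussian noise of covariance $I/\Lambda$.

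**Assumption 2.** *The target satisfies $\|\theta^*\|\le R$, and the following hold.*

1. *There are known $p,\gamma>0$ such that $\mathbb P(|\langle x,v\rangle|\ge\gamma\|v\|)\ge p$ for all $v\in\mathbb R^d$.*
2. *Either (a) $\mathbb E\cosh\langle x,v\rangle\le\exp(\|v\|^2/2)$ for all $v$, or (b) $\|x\|_\infty\le1$ almost surely and $\pi$ is a product measure.*
3. *The noise satisfies $\log\mathbb E\exp(|\xi|/\sigma)\le1$, where $\sigma=0$ means $\xi=0$. It may be biased and may depend on $x$.*

Suppose that $\mathbb Exx^\top\succeq\mu I$ and $\mathbb E\langle x,v\rangle^4\le K(\mathbb E\langle x,v\rangle^2)^2$ for all $v$. The Paley–Zygmund inequality then gives the first condition with $\gamma^2=\mu/2$ and $p=1/(4K)$. Case (a) includes Gaussian covariates with covariance at most $I$. Case (b) includes Boolean features and places no further restriction on the largest eigenvalue of $\mathbb Exx^\top$.

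Fix an accuracy $\varepsilon\le R/2$ and a failure probability $\delta\in(0,1)$, and set

$$\alpha=2^{-13}p\gamma,\qquad J=\lceil\log_2(R/\varepsilon)\rceil,\qquad L=\log(3J/\delta),\qquad N_0=\lceil64L/p\rceil .$$

**Algorithm 2.** Set $h=0$, $\Lambda=0$ and $c_0=0$. Stage $j=0,\dots,J-1$ uses the radius $r_j=2^{-j}R$ and the step size $a_j=\alpha/r_j$. For each new sample $(x,y)$, perform the following updates in order:

$$
\begin{aligned}
&h\leftarrow h+8a_j^2c_j,\qquad \Lambda\leftarrow\Lambda+8a_j^2,\\
&w\leftarrow\mathsf D_\pi(h,\Lambda),\qquad e\leftarrow y-\langle x,w\rangle,\\
&h\leftarrow h+a_j\operatorname{sign}(e)\,x .
\end{aligned}\tag{6}
$$

Call the sample *flagged* if $|e|\ge\gamma r_j/8$. The stage ends at the first $N\ge N_0$ such that at most $pN/64$ of its first $N$ samples are flagged. The next center $c_{j+1}$ is the average, over the stage, of the projections of $w$ onto $\mathbb B(c_j,r_j)$. The pair $(h,\Lambda)$ is never reset. The output is $c_J$.

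Apart from one evaluation of the denoiser, each sample costs $O(d)$ operations, and the memory is $O(d)$. We have not optimized the numerical constants.

**Theorem 2.** *Suppose Assumption 2 holds and $\sigma\le\alpha\varepsilon$. Let $Q$ be any probability measure with mean $\theta^*$ and $\mathbb E_Q\|\theta-\theta^*\|^2\le\varepsilon^2$, such that $\mathrm{KL}(Q\,\|\,\pi)<\infty$. With probability at least $1-\delta$, Algorithm 2 stops after at most*

$$\frac{C}{(p\gamma)^2}\big[\mathrm{KL}(Q\,\|\,\pi)+JL\big]$$

*samples and returns an estimate with $\|c_J-\theta^*\|\le\varepsilon$.*

The relative entropy is paid once for all $J$ stages. A single stage may be long, but the progress it makes in a common potential limits the lengths of the others.

To specialize to sparse and group-sparse targets, partition the coordinates into blocks of size $b$, where $b$ divides $k$ and $d$. Ordinary sparsity is the case $b=1$. Put $\rho=k/(2d)$ and $\omega^2=R^2/k$. Let the blocks be independent under $\pi$, each with law

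$$(1-\rho)\,\delta_0+\rho\,N(0,\omega^2I_b). \tag{7}$$

With $\bar\Lambda=\Lambda+\omega^{-2}$, the denoiser on a block $B$ is

$$\mathsf D_\pi(h,\Lambda)_B=\frac{h_B/\bar\Lambda}{1+\frac{1-\rho}{\rho}\,(\omega^2\bar\Lambda)^{b/2}\exp\big(-\|h_B\|^2/(2\bar\Lambda)\big)},$$

so it can be evaluated in $O(d)$ operations.

**Corollary 2.** *Use the prior (7). Suppose that Assumption 2 holds, $\sigma\le\alpha\varepsilon$, and $\theta^*$ has at most $k/b$ nonzero blocks. With probability at least $1-\delta$, Algorithm 2 reaches error $\varepsilon$ using at most*

$$\frac{C}{(p\gamma)^2}\Big[\frac kb\log\frac{2d}{k}+(k+L)\log\frac R\varepsilon\Big]$$

*samples.*

For $b=1$, this replaces the first term of (3) by a sum. The corollary covers accuracies down to the noise floor, which is the regime responsible for that term. The second term of (3) governs the remaining regime.

Algorithm 2 uses only two bits of each label: the sign of the residual and whether it is flagged. Under this restriction, both terms of the sum are necessary.

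**Proposition 1.** *Let $\sigma=0$, $k<d$ and $\varepsilon\le R/2$. Consider a randomized algorithm that sees $n$ covariate vectors and obtains $q$ adaptively chosen bits from each label. Suppose that it reaches error $\varepsilon$ with probability at least $1/2$ for every $k$-sparse $\theta^*\in\mathbb B(0,R)$. Then*

$$qn+1\ge\max\Big\{k\log_2\frac{R}{2\varepsilon},\ \frac k2\log_2\frac{d}{4k}\Big\}.$$

For fixed $p$ and $\gamma$, Corollary 2 with $b=1$ is therefore optimal up to a constant in this model whenever $k\ge L$ and $\varepsilon\le R/8$. For comparison, the adaptive-threshold schemes of Baraniuk et al. [2] use order $k\log(d/k)\log(R/\varepsilon)$ bits.

Theorem 2 also applies to priors with no sparsity structure.

**Corollary 3.** *Suppose Assumption 2 holds in case (a), $\sigma=0$, and $\pi$ is supported in $\mathbb B(0,R)$ and gives positive mass to $\mathbb B(\theta^*,\alpha\varepsilon/2)$. With probability at least $1-\delta$, Algorithm 2 reaches error $2\varepsilon$ using at most*

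$$\frac{C}{(p\gamma)^2}\Big[\log\frac1{\pi(\mathbb B(\theta^*,\alpha\varepsilon/2))}+JL\Big]$$

*samples.*

Related measurement bounds are known for posterior sampling given all the data [18], and for multi-pass projected gradient descent with a compression code [3]. Corollary 3 needs one pass and one call to the exact denoiser per measurement.

## 5 Conclusion

We showed that a one-pass learner with linear memory needs to pay the $k\log(d/k)$ cost of sparse regression only once. For isotropic Gaussian covariates, this cost has the same leading constant as for the Lasso. For general bounded or sub-Gaussian covariates, it remains additive and extends to structured priors.

Two questions remain. Our sharp constant is proved only for isotropic Gaussian covariates, and we do not know the best constant when the covariance is unknown. Also, Proposition 1 restricts the information taken from each label, not the memory. We have not shown that the term $k\log(R/\varepsilon)$ is necessary under a memory constraint alone. That would require a memory–sample tradeoff of the kind studied in [27].

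## A Proof of main results

### A.1 Notation and background

We use three standard facts.

**Sub-Gaussian moments.** If $\mathbb E\exp(sg)\le\exp(s^2/2)$ for all real $s$, then $\mathbb Eg^2\le1$ and $\mathbb P(|g|>t)\le2\exp(-t^2/2)$. Integrating the tail gives

$$\mathbb E\big[g^2\mathbf 1\{|g|>t\}\big]\le2(t^2+2)\exp(-t^2/2). \tag{8}$$

**Ville's inequality.** A nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\sup_tZ_t\ge1/\delta)\le\delta$.

**Gibbs variational inequality.** For probability measures $Q,\pi$ and a $Q$-integrable function $F$,

$$\log\int\exp(F)\,d\pi\ge\mathbb E_QF-\mathrm{KL}(Q\,\|\,\pi). \tag{9}$$

Every round or stage begins at a stopping time. Conditional on the past, the samples that follow it are therefore i.i.d. with the original law.

### A.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We enlarge $\ell_0(\eta)\ge1$ finitely many times in the argument.

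**Step 1: Decomposition of the accumulated statistic.** Condition on the past at the start of round $j$, and put

$$\Delta=\theta^*-w_{j-1},\qquad \beta^2=\sigma^2+\|\Delta\|^2,\qquad m_j=\lambda_j\beta^2 .$$

Suppose first that $\beta>0$. The residuals $e_s=\langle x_s,\Delta\rangle+\xi_s$ are i.i.d. $N(0,\beta^2)$, and $\mathbb E[e_sx_s]=\Delta$. Gaussian regression gives

$$x_s=\frac{e_s}{\beta^2}\Delta+z_s,\qquad z_s\sim N\Big(0,\ I-\frac{\Delta\Delta^\top}{\beta^2}\Big),$$

where the $z_s$ are i.i.d. and independent of the whole residual sequence.

Let $\chi_N=\sum_{s\le N}e_s^2/(N\beta^2)$. Then $N_j$ is the first $N\ge2$ with $N\ge m_j\chi_N$, and (5) gives

$$h_j-h_{j-1}=\lambda_j\theta^*+\underbrace{\frac{\lambda_j}{N_j}\sum_{s\le N_j}e_sz_s}_{A_j}+\underbrace{\lambda_j(\chi_{N_j}-1)\Delta}_{B_j}.$$

The stopping time $N_j$ depends only on the residuals. Given the past and the residuals, $A_j$ is thus a centered Gaussian vector with covariance at most

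$$\frac{\lambda_j^2}{N_j^2}\sum_{s\le N_j}e_s^2\;I\ \preceq\ \lambda_jI .$$

Since $\|\Delta\|\le\beta$, we also have $\|B_j\|^2\le\lambda_jm_j(\chi_{N_j}-1)^2$. Applying Lemma 1 conditionally on the past yields

$$\mathbb E\|B_j\|^2\le C\lambda_j,\qquad N_j\le(1+\eta)m_j+Y_j,\qquad Y_j\ge0,\quad \mathbb EY_j\le4/\eta . \tag{10}$$

If $\beta=0$, then $N_j=2$ and the same statements hold with $A_j=B_j=0$.

Summing over rounds, we obtain

$$\Lambda_j^{-1/2}h_j=\sqrt{\Lambda_j}\,\theta^*+g_j+D_j,\qquad g_j=\Lambda_j^{-1/2}\sum_{i\le j}A_i,\quad D_j=\Lambda_j^{-1/2}\sum_{i\le j}B_i .$$

The $\lambda_i$ are deterministic. Successive conditioning therefore shows that every coordinate $g$ of $g_j$ satisfies $\mathbb E\exp(sg)\le\exp(s^2/2)$. Moreover, since $\sqrt{1+\eta}-1\ge\eta/3$,

$$\sum_{i\le j}\sqrt{\lambda_i}=\sqrt{\Lambda_1}+\sqrt\eta\sum_{i=1}^{j-1}\sqrt{\Lambda_i}\le4\sqrt{\Lambda_j/\eta}.$$

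The triangle inequality in $L^2$ and (10) now give $\mathbb E\|D_j\|^2\le C/\eta$.

**Step 2: The error at a given precision.** Let $\bar\tau=(1+2\eta)\tau$, and define the energy of the undetected coordinates by

$$H(\Lambda)=\sum_{i=1}^d(\theta_i^*)^2\,\mathbf 1\{\Lambda(\theta_i^*)^2\le\bar\tau^2\}.$$

By sparsity,

$$\Lambda H(\Lambda)\le k\bar\tau^2\le(1+\eta)^6M. \tag{11}$$

Write $v=\sqrt{\Lambda_j}\,\theta^*$. The function $\varphi$ is $(2/\eta)$-Lipschitz, so Young's inequality gives

$$\Lambda_j\|w_j-\theta^*\|^2\le(1+\eta)\|\varphi(v+g_j)-v\|^2+8\eta^{-3}\|D_j\|^2 .$$

We apply Lemma 2 to each coordinate. On the support, the first terms in that lemma sum to $\Lambda_jH(\Lambda_j)$. By (8), all remaining terms, on and off the support, have total expectation at most

$$k+\frac{8k}{\eta^2}(\eta^2\tau^2+2)\exp(-\eta^2\tau^2/2)+2d(\tau^2+2)\exp(-\tau^2/2).$$

We have $d\exp(-\tau^2/2)\le k\exp(-2\eta\ell)$ and $2\ell\le\tau^2\le8\ell$. The display is therefore at most $(1+\eta)k$ for $\ell\ge\ell_0(\eta)$. Hence there are random variables $V_j\ge0$ such that

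$$\Lambda_j\|w_j-\theta^*\|^2\le(1+\eta)\Lambda_jH(\Lambda_j)+V_j,\qquad \mathbb EV_j\le(1+\eta)^2k+C\eta^{-4}. \tag{12}$$

For $\ell\ge\ell_0(\eta)$, the last bound is at most $\eta M$. Combining (11) and (12) gives

$$\mathbb E\|w_J-\theta^*\|^2\le(1+\eta)^8M/\Lambda_J\le\varepsilon^2 .$$

**Step 3: Counting the samples.** For any $A>0$, the sum of $\lambda_j$ over those $j\ge2$ with $\Lambda_{j-1}\le A$ is at most $(1+\eta)A$. Apply this with $A=\bar\tau^2/(\theta_i^*)^2$ for each nonzero coordinate. Exchanging the order of summation gives

$$\sum_{j\ge2}\lambda_jH(\Lambda_{j-1})\le(1+\eta)k\bar\tau^2\le(1+\eta)^7M. \tag{13}$$

In the first round, $m_1\le\lambda_1\sigma^2+k$. For $j\ge2$, we have $\lambda_j=\eta\Lambda_{j-1}$, so (12) implies

$$m_j\le\lambda_j\sigma^2+(1+\eta)\lambda_jH(\Lambda_{j-1})+\eta V_{j-1}.$$

Substituting into (10) and using (13), we find

$$n_J\le(1+\eta)\sigma^2\Lambda_J+(1+\eta)^9M+U, \tag{14}$$

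where

$$U=2k+(1+\eta)\eta\sum_{j=1}^{J-1}V_j+\sum_{j=1}^JY_j\ \ge0 .$$

Since $M/\varepsilon^2\ge\Lambda_1$, the definition of $J$ gives $\Lambda_J\le(1+\eta)^9M/\varepsilon^2$. Using $\log(1+\eta)\ge\eta/(1+\eta)$, we obtain

$$\eta(J-1)\le(1+\eta)\log\frac{\Lambda_J}{\Lambda_1}\le(1+\eta)\Big[2\log\frac R\varepsilon+\log(2^{10}\ell)\Big].$$

It follows from (10) and (12) that

$$\mathbb EU\le\big[(1+\eta)^4k+C\eta^{-4}\big]\Big[2\log\frac R\varepsilon+\log(2^{10}\ell)+2\Big]. \tag{15}$$

For $\ell\ge\ell_0(\eta)$, the part of (15) that does not contain $\log(R/\varepsilon)$ is at most $\eta M$. Taking expectations in (14) proves the theorem. ∎

*Proof of Corollary 1.* Here $\eta$ is fixed and $\ell\to\infty$. Since $n\ge2k\ell$, (15) gives $\mathbb EU=o(n)$. By (14),

$$n_J\le(1+\eta)^{10}M\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)+U\le\frac{1+\zeta/2}{1+\zeta}\,n+U .$$

Markov's inequality shows that $n_J\le n$ with probability tending to one. On this event, $\widehat w_n=w_j$ for some $j\ge J$. By (11) and (12),

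$$\sup_{j\ge J}\|w_j-\theta^*\|^2\le\frac{\varepsilon^2}{1+\eta}+\sum_{j\ge J}\frac{V_j}{\Lambda_j}.$$

The precisions grow geometrically, so the last sum has expectation $O(k/\Lambda_J)=O(\varepsilon^2/\ell)$. A second application of Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 2

Index the samples by $t=1,2,\dots$ across all stages. Let $j(t)$ be the stage of sample $t$, and let $w_t$ and $e_t$ be the quantities computed in (6). The stage, its center and $w_t$ are determined before sample $t$ is drawn. Define

$$F_t(\theta)=\sum_{s\le t}\Big[a_{j(s)}\operatorname{sign}(e_s)\langle x_s,\theta-w_s\rangle-4a_{j(s)}^2\|\theta-c_{j(s)}\|^2\Big],\qquad Z_t=\int\exp(F_t)\,d\pi .$$

We hold these quantities fixed once the algorithm stops. Up to a term independent of $\theta$, the function $F_t(\theta)$ equals $\langle h,\theta\rangle-\Lambda\|\theta\|^2/2$, where $(h,\Lambda)$ is the state after sample $t$.

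**Step 1: The potential is a supermartingale.** Condition on the past before sample $t$, and write $a,c,w$ for the current step size, center and estimate. Let $\nu$ be the probability measure

$$d\nu(\theta)=\frac1{Z'}\exp\big(F_{t-1}(\theta)-4a^2\|\theta-c\|^2\big)\,d\pi(\theta),$$

where $Z'$ is the normalizing constant. By the first two lines of (6), $\nu$ has mean $w$. Furthermore,

$$Z_{t-1}=Z'\,\mathbb E_\nu\exp(4a^2\|\theta-c\|^2),\qquad Z_t=Z'\,\mathbb E_\nu\exp\big(a\operatorname{sign}(e_t)\langle x_t,\theta-w\rangle\big).$$

In case (a), apply (19) from Lemma 3 to the exponent in $Z_t$. The linear term has $\nu$-mean zero. For either value of the sign, we obtain

$$Z_t\le Z'\,\mathbb E_\nu\cosh\big(\sqrt2\,a\langle x_t,\theta-w\rangle\big).$$

Averaging over $x_t$ bounds the right-hand side by $Z'\,\mathbb E_\nu\exp(a^2\|\theta-w\|^2)$.

In case (b), $\nu$ is a product measure. We apply (19) to each coordinate and use $|x_{t,i}|\le1$ to get

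$$Z_t\le Z'\prod_{i=1}^d\mathbb E_\nu\exp\big(a^2(\theta_i-w_i)^2\big)=Z'\,\mathbb E_\nu\exp(a^2\|\theta-w\|^2).$$

In both cases, (20) shows that the conditional expectation of $Z_t$ is at most $Z_{t-1}$. Since $Z_0=1$, Ville's inequality and (9) imply that, with probability at least $1-\delta/3$,

$$\mathbb E_QF_t\le\mathrm{KL}(Q\,\|\,\pi)+\log(3/\delta)\qquad\text{for all }t. \tag{16}$$

**Step 2: Every completed stage halves the radius.** Fix a stage $j<J$ and write $r=r_j$, so that $r\ge\varepsilon$. Within this stage, call step $s$ *far* if $\|w_s-\theta^*\|>r/4$. Let $f_N$ and $g_N$ count the far steps and the flagged samples among its first $N$ steps.

At a far step, $|\langle x_s,\theta^*-w_s\rangle|\ge\gamma r/4$ with conditional probability at least $p$. Jensen's inequality gives $\mathbb E|\xi|\le\sigma\le\alpha r$, so

$$\mathbb P(|\xi|>\gamma r/8)\le8\alpha/\gamma\le p/2 .$$

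A far step is therefore flagged with conditional probability at least $p/2$. Since $1-(1-\exp(-1))p/2\le\exp(-p/4)$, the process $\exp(pf_N/4-g_N)$ is a supermartingale. If $\sigma>0$, then so is $\exp(\sum_{s\le N}|\xi_s|/\sigma-N)$.

Apply Ville's inequality to both processes, stopped at the end of the stage, and take a union bound over the stages. With probability at least $1-2\delta/3$, at every time $N$ of every stage,

$$f_N\le\frac4p(g_N+L),\qquad \sum_{s\le N}|\xi_s|\le\sigma(N+L). \tag{17}$$

From now on, assume that (16) and (17) hold.

We show by induction that $\|c_j-\theta^*\|\le r_j$ for every center that is computed. This is true for $j=0$. When stage $j$ ends, $g_N\le pN/64$ and $L\le pN/64$, so $f_N\le N/8$. The ball $\mathbb B(c_j,r)$ contains $\theta^*$. Projecting $w_s$ onto it thus gives a point within $\min\{\|w_s-\theta^*\|,2r\}$ of $\theta^*$. Averaging these points yields

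$$\|c_{j+1}-\theta^*\|\le\frac r4+\frac18\cdot2r=\frac r2 .$$

In particular, the output has error at most $r_J\le\varepsilon$ if the algorithm stops.

**Step 3: The stages share one budget.** Consider the first $N$ steps of stage $j$, whether or not the stage ends at step $N$. If $N>N_0$, it did not end at step $N-1$, so $g_N>p(N-1)/64$. Hence, for every such $N$, including $N\le N_0$,

$$\sum_{s\le N}|e_s|\ge\frac{\gamma r}{8}\cdot\frac{p(N-N_0)}{64}=16\alpha r(N-N_0).$$

The measure $Q$ has mean $\theta^*$, so

$$\mathbb E_Q\big[\operatorname{sign}(e_s)\langle x_s,\theta-w_s\rangle\big]=\operatorname{sign}(e_s)(e_s-\xi_s)\ge|e_s|-|\xi_s| .$$

Step 2 also gives $\mathbb E_Q\|\theta-c_j\|^2\le\varepsilon^2+r^2\le2r^2$. Now use (17), together with $a_j=\alpha/r$, $\sigma\le\alpha r$ and $L\le N_0$. These $N$ steps contribute at least

$$16\alpha^2(N-N_0)-\alpha^2(N+N_0)-8\alpha^2N=\alpha^2(7N-17N_0)$$

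to $\mathbb E_QF_t$.

If the algorithm reads $t$ samples, summing over its at most $J$ stages gives $\mathbb E_QF_t\ge\alpha^2(7t-17JN_0)$. By (16),

$$t\le\frac{\mathrm{KL}(Q\,\|\,\pi)+\log(3/\delta)}{7\alpha^2}+3JN_0 . \tag{18}$$

The algorithm therefore stops within this many samples. In both cases of Assumption 2, each coordinate of $x$ has second moment at most one, so $p\gamma^2\le1$. It follows that $N_0\le CL/(p\gamma)^2$, and (18) gives the stated bound. ∎

### A.4 Proof of Corollaries 2 and 3 and Proposition 1

*Proof of Corollary 2.* Choose $k/b$ blocks that contain the support. Under $Q$, let their $k$ coordinates be independent $N(\theta_i^*,\varepsilon^2/k)$ variables, and let all other coordinates be zero. Then $Q$ has mean $\theta^*$ and $\mathbb E_Q\|\theta-\theta^*\|^2=\varepsilon^2$.

For one selected coordinate,

$$\mathrm{KL}\Big(N\big(\theta_i^*,\tfrac{\varepsilon^2}{k}\big)\,\Big\|\,N\big(0,\tfrac{R^2}{k}\big)\Big)=\log\frac R\varepsilon+\frac{k(\theta_i^*)^2+\varepsilon^2}{2R^2}-\frac12\le\log\frac R\varepsilon+\frac{k(\theta_i^*)^2}{2R^2}.$$

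Each selected block adds $\log(1/\rho)$ to the relative entropy. Each other block adds $-\log(1-\rho)\le2\rho$. Consequently,

$$\mathrm{KL}(Q\,\|\,\pi)\le\frac kb\log\frac{2d}{k}+k\log\frac R\varepsilon+\frac{3k}{2}.$$

Since $\varepsilon\le R/2$, we have $1\le J\le C\log(R/\varepsilon)$. The claim follows from Theorem 2. ∎

*Proof of Corollary 3.* Let $Q$ be $\pi$ conditioned on $B=\mathbb B(\theta^*,\alpha\varepsilon/2)$, and let $\bar\theta$ be its mean. Then $\mathrm{KL}(Q\,\|\,\pi)=\log(1/\pi(B))$, $\|\bar\theta\|\le R$ and $\bar\theta\in B$. Since $p\le1$ and $p\gamma^2\le1$, we have $\alpha\le1$, and so $\mathbb E_Q\|\theta-\bar\theta\|^2\le\varepsilon^2$.

Write the labels as $y=\langle x,\bar\theta\rangle+\xi'$ with $\xi'=\langle x,\theta^*-\bar\theta\rangle$. By case (a),

$$\mathbb E\exp\Big(\frac{|\xi'|}{\alpha\varepsilon}\Big)\le2\,\mathbb E\cosh\Big(\frac{\xi'}{\alpha\varepsilon}\Big)\le2\exp(1/8)<\exp(1).$$

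Theorem 2 thus applies with target $\bar\theta$ and noise scale $\alpha\varepsilon$. The triangle inequality gives $\|c_J-\theta^*\|\le2\varepsilon$. ∎

*Proof of Proposition 1.* Let $P$ be a finite set of admissible targets at pairwise distances greater than $2\varepsilon$. Once the covariates and the internal randomness are fixed, the algorithm has at most $2^{qn}$ possible outputs. Each output is within $\varepsilon$ of at most one point of $P$. Averaging the success probability over $P$ gives $2^{qn}\ge|P|/2$.

It remains to choose $P$. A maximal such set in a fixed $k$-dimensional coordinate ball is a $2\varepsilon$-cover of that ball. Comparing volumes gives $|P|\ge(R/(2\varepsilon))^k$.

Alternatively, there are at least $(d/(4k))^{k/2}$ subsets of $\{1,\dots,d\}$ of size $k$ whose pairwise intersections have size less than $k/2$ [10, Lemma 10.12]. Their indicator vectors, multiplied by $R/\sqrt k$, are at pairwise distances greater than $R\ge2\varepsilon$. These two choices give the two bounds. ∎

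## B Technical lemmas

**Lemma 1.** *Let $\chi_n$ be the average of the squares of the first $n$ terms of an i.i.d. standard normal sequence. For $m>0$, let $N=\min\{n\ge2:n\ge m\chi_n\}$. Then, for $\eta\in(0,1]$,*

$$m\,\mathbb E(\chi_N-1)^2\le C,\qquad \mathbb E\big(N-(1+\eta)m\big)_+\le4/\eta .$$

*Proof.* The law of large numbers shows that $N$ is finite almost surely. The sequence $\chi_n-1$ is a reverse martingale with second moment $2/n$. Writing $S_u=\sup_{n\ge u}|\chi_n-1|$, Doob's $L^2$ inequality gives

$$\mathbb ES_u^2\le8/u\qquad(u>0).$$

We first bound the probability of stopping early. The chi-square Chernoff bound is $\mathbb P(\chi_n\le t)\le(t\exp(1-t))^{n/2}$ for $0<t\le1$. If $t\le1/2$, then $t\exp(1-t)\le\min\{3t,5/6\}$. Therefore,

$$\mathbb P(N\le m/2)\le\sum_{2\le n\le m/2}\mathbb P(\chi_n\le n/m)\le\sum_{n\ge2}\frac{3n}{m}\Big(\frac56\Big)^{n/2-1}\le\frac Cm .$$

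On $\{N\le m/2\}$ we have $0\le\chi_N\le1/2$, and hence $(\chi_N-1)^2\le1$. On the complement, $|\chi_N-1|\le S_{m/2}$. This proves the first inequality.

For the second, suppose that $N\ge3$ and $N-1\ge m$. The rule did not stop at $N-1$, so $N-1<m\chi_{N-1}\le m(1+S_m)$. In the remaining cases, $N\le m+2$. Thus in all cases

$$N\le m+2+mS_m\le(1+\eta)m+2+\frac{mS_m^2}{4\eta}.$$

The last two terms have total expectation at most $2+2/\eta\le4/\eta$. ∎

**Lemma 2.** *Let $\bar\tau=(1+2\eta)\tau$. For all $v,g\in\mathbb R$,*

$$(\varphi(v+g)-v)^2\le v^2\mathbf 1\{|v|\le\bar\tau\}+g^2+\frac4{\eta^2}\,g^2\mathbf 1\{|g|>\eta\tau\}.$$

*For $v=0$, we have the stronger bound $\varphi(g)^2\le g^2\mathbf 1\{|g|>\tau\}$.*

*Proof.* The value $\varphi(s)$ lies between $0$ and $s$. Hence $\varphi(v+g)-v$ lies between $-v$ and $g$, which proves the first bound when $|v|\le\bar\tau$.

If $|v|>\bar\tau$ and $|g|\le\eta\tau$, then $|v+g|\ge(1+\eta)\tau$, and so $\varphi(v+g)-v=g$. If $|g|>\eta\tau$, we use $|\varphi(s)-s|\le\tau$ to obtain $|\varphi(v+g)-v|\le|g|+\tau\le2|g|/\eta$.

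The bound for $v=0$ holds because $|\varphi(g)|\le|g|$ and $\varphi$ vanishes on $[-\tau,\tau]$. ∎

**Lemma 3.** *For every real $s$,*

$$\exp(s)-s\le\cosh(\sqrt2\,s)\le\exp(s^2). \tag{19}$$

*Moreover, if $\nu$ is a probability measure on $\mathbb R^d$ with mean $w$, then for all $c\in\mathbb R^d$ and $a>0$,*

$$\mathbb E_\nu\exp(a^2\|\theta-w\|^2)\le\mathbb E_\nu\exp(4a^2\|\theta-c\|^2). \tag{20}$$

*Proof.* Since $\exp(-s)+s-1\ge0$, we have $\exp(s)-s\le2\cosh s-1$. Comparing power series gives $2\cosh s-1\le\cosh(\sqrt2\,s)\le\exp(s^2)$, which proves (19).

For (20), put $X=\exp(2a^2\|\theta-c\|^2)$. By Jensen's inequality, $\exp(2a^2\|w-c\|^2)\le\mathbb E_\nu X$. Since $\|\theta-w\|^2\le2\|\theta-c\|^2+2\|w-c\|^2$, it follows that

$$\mathbb E_\nu\exp(a^2\|\theta-w\|^2)\le(\mathbb E_\nu X)^2\le\mathbb E_\nu X^2 .$$

The last expression is the right-hand side of (20). ∎
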